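# On the joint conditions on stepsizes and relaxation for a primal-dual algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yan proved that their base algorithm for minimizing $f(x)+g(x)+h(Ax)$, a form of AFBA/PDDY, converges under a condition that trades the primal stepsize $r$ against the product $\lambda$ of the primal and dual stepsizes. We include the usual relaxation parameter $\rho\in(0,2)$ and study the three parameters together. Let $L$ be the Lipschitz constant of $\nabla f$ and $\sigma=\|A\|$. For every $\rho\ge4/5$ and $rL<4-2\rho$, we find the exact bound on $\lambda\sigma^2$ in closed form. For small $\rho$, the exact threshold is $rL\cdot\lambda\sigma^2=8-4\rho$, with the single exception $\lambda\sigma^2=2$. A pair of stepsizes can be made convergent on all problems by relaxation if and only if $rL\cdot\lambda\sigma^2<8$. The largest $\rho$ for which the decoupled conditions $rL<2$ and $\lambda\sigma^2<4/3$ suffice is $0.9501\ldots$.

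## 1 Introduction

This paper concerns the problem
$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)+g(x)+h(Ax).\tag{1}$$
Here $f$ is convex with an $L$-Lipschitz gradient, $g$ and $h$ are proper, closed and convex, and $A\in\mathbb R^{m\times n}$ has norm $\sigma$. Writing $h^*$ for the conjugate of $h$, we look for a solution of
$$\min_x\max_s\ f(x)+g(x)+\langle Ax,s\rangle-h^*(s),\tag{2}$$
that is, a pair $(x^*,s^*)$ with
$$0\in\nabla f(x^*)+\partial g(x^*)+A^\top s^*,\qquad 0\in\partial h^*(s^*)-Ax^*.\tag{3}$$

Let $r$ and $\lambda/r$ be the primal and dual stepsizes. The classical bound $\lambda\sigma^2\le1$ has been enlarged to $\lambda\sigma^2<4/3$ for PAPC, where $g=0$ [1], and for Chambolle–Pock [2], where $f=0$ [3,4]. For three functions, Li and Yan [4] introduced a base algorithm equivalent to AFBA [5], also known as PDDY [6]. Their main theorem gives convergence if $rL/2<(4\theta-3)/(2\theta-1)$ and $\theta\lambda\sigma^2\le1$ for some $\theta\in(3/4,1]$. Equivalently,
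$$rL<2,\qquad\lambda\sigma^2<\frac{8-2rL}{6-rL}.\tag{4}$$
They asked whether (4) can be weakened, and tested the rectangle $rL<2$, $\lambda\sigma^2<4/3$ numerically. Dai and Yan [7] showed by an example that the rectangle does not guarantee convergence.

These results concern the unrelaxed iteration, $\rho=1$. The standard analysis of the relaxed iteration represents PDDY as Davis–Yin splitting [8] in a metric that requires $\lambda\sigma^2\le1$, and it allows $\rho<2-rL/2$ [6,9]. For Davis–Yin splitting, this range remains valid up to $rL<4$ [10]. When $f=0$, products beyond $4/3$ have been obtained by changing the extrapolation [11,12] or adding a convex combination step [13]. In [12], the product can be arbitrarily large if extrapolation and relaxation are both small.

Two questions remain for problem (1). *How do the bounds on $r$ and $\lambda$ depend jointly on $\rho$?* And *which pairs of stepsizes can be made convergent by relaxation alone?*

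To state the answers, we put
$$a=1-\frac\rho2,\qquad b=\frac\rho2,\qquad\theta_0=1-a^2=b(1+a),$$
and, for $0\le\ell\le4a$,
$$\Lambda(\rho,\ell)=\frac{4(a^2+\beta)}{(1+\beta)^2},\qquad\beta=\min\left\{\sqrt{1-b\ell},\ 1-2a^2\right\}.\tag{5}$$
If $\beta=1-2a^2$, then $\Lambda=1/\theta_0$. Table 1 summarizes the results.

| | Range | Condition | Status |
|---|---|---|---|
| [4] | $\rho=1$, $rL<2$ | $\lambda\sigma^2<(8-2rL)/(6-rL)$ | sufficient |
| **This paper** | $\rho\ge4/5$, $rL<4-2\rho$ | $\lambda\sigma^2<\Lambda(\rho,rL)$ | necessary and sufficient |
| **This paper** | $\rho\le1$, $rL<\rho(2-\rho)$ | $\lambda\sigma^2<1/\theta_0$ | necessary and sufficient |
| **This paper** | $\lambda\sigma^2\ne2$, $\rho$ small | $rL\cdot\lambda\sigma^2<8-4\rho$ | exact threshold |
| **This paper** | some $\rho\in(0,2)$ | $rL\cdot\lambda\sigma^2<8$ | necessary and sufficient |

*Table 1. Conditions for convergence of the base algorithm on all problems (2) that have a solution.*

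We do not determine the whole region. For the remaining parameters with $\rho<1$, we locate the largest primal stepsize within a factor of six. We also leave open the case $\rho>1$, $\lambda\sigma^2<1$, $rL\ge4-2\rho$.

The proof uses Zames–Falb multipliers [14,15] and a continuation argument in the manner of Megretski and Rantzer [16]. Lessard, Recht and Packard [17] brought these tools to optimization, and quadratic constraints were applied to three-operator splitting in [18]. We prove the version we need, which requires no strong convexity, and construct the multipliers explicitly. Our counterexamples combine subspace constraints with a rank-one quadratic, as does the example in [7].

We assume throughout that (2) has a solution. We write $\operatorname{prox}_{rg}=(I+r\partial g)^{-1}$. Complex inner products are linear in the first argument.

Section 2 states the algorithm and its connections. Section 3 proves convergence and then tightness, and Section 4 concludes.

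## 2 The Relaxed Base Algorithm

Given $r,\lambda>0$, $\rho\in(0,2)$ and $(\zeta^0,s^0)$, the iteration is
$$\begin{aligned}
\hat s^k&=\operatorname{prox}_{(\lambda/r)h^*}\big(\tfrac\lambda rA\zeta^k+(I-\lambda AA^\top)s^k\big),\\
x^k&=\zeta^k-rA^\top\hat s^k,\\
\hat y^k&=\operatorname{prox}_{rg}\big(x^k-rA^\top\hat s^k-r\nabla f(x^k)\big),\\
s^{k+1}&=s^k+\rho(\hat s^k-s^k),\qquad\zeta^{k+1}=\zeta^k+\rho(\hat y^k-x^k).
\end{aligned}\tag{6}$$
For $\rho=1$ this is the base algorithm of [4], with the index of $x$ shifted by one.

### 2.1 Connection with AFBA and PDDY

Let $y^k=\zeta^k-rA^\top s^k$ and $z^k=(y^k,s^k)$. Then (6) becomes
$$\begin{aligned}
\hat s^k&=\operatorname{prox}_{(\lambda/r)h^*}\big(s^k+\tfrac\lambda rAy^k\big),\\
x^k&=y^k-rA^\top(\hat s^k-s^k),\\
\hat y^k&=\operatorname{prox}_{rg}\big(x^k-rA^\top\hat s^k-r\nabla f(x^k)\big),\\
z^{k+1}&=(1-\rho)z^k+\rho(\hat y^k,\hat s^k).
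\end{aligned}\tag{7}$$
This is one step of AFBA/PDDY followed by Krasnosel'skiĭ–Mann relaxation. We analyze this form.

### 2.2 Connection with Chambolle–Pock and Davis–Yin

If $f=0$, then $\hat y^k=\operatorname{prox}_{rg}(y^k-rA^\top(2\hat s^k-s^k))$, so (7) is relaxed Chambolle–Pock with the dual step first. If $A=I$ and $\lambda=1$, Moreau's identity gives $x^k=\operatorname{prox}_{rh}(\zeta^k)$, and (6) is relaxed Davis–Yin splitting. Each reduction fixes one of the quantities $rL$ and $\lambda\sigma^2$. Our subject is their interaction.

## 3 Convergence Analysis

### 3.1 A criterion for convergence

**Lemma 3.1 (Optimality).** *The fixed points of (7) are exactly the solutions of (2).*

*Proof.* A pair $(y,s)$ is fixed if and only if $\hat s=s$ and $\hat y=y$. The first equality means $Ay\in\partial h^*(s)$ and implies $x=y$. The second then means $-A^\top s-\nabla f(y)\in\partial g(y)$. These are the inclusions (3). ∎

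We normalize the problem for the proofs in this subsection. Replace $f,g,A,s,h^*$ by $rf$, $rg$, $\sqrt\lambda A$, $rs/\sqrt\lambda$, $rh^*(\sqrt\lambda\,\cdot/r)$. This gives $r=\lambda=1$ and preserves $rL$ and $\lambda\sigma^2$.

Next, fix a solution and translate it to the origin. Subtract from $f,g,h^*$ their affine minorants at this solution, with slopes $\nabla f(x^*)$, $-\nabla f(x^*)-A^\top s^*$ and $Ax^*$, respectively. The iteration keeps its form, and now $f,g,h^*$ are nonnegative and vanish at $0$.

Define the auxiliary variables
$$u^k=\hat y^k-y^k,\quad v^k=\hat s^k-s^k,\quad w^k=(u^k,v^k),\quad d^k=-A^\top v^k,\quad c^k=\nabla f(x^k),$$
$$\gamma_h^k=Ay^k-v^k,\qquad\gamma_g^k=-u^k+d^k-A^\top\hat s^k-c^k.$$
Then
$$z^{k+1}=z^k+\rho w^k,\quad x^k=y^k+d^k,\quad\gamma_h^k\in\partial h^*(\hat s^k),\quad\gamma_g^k\in\partial g(\hat y^k).$$

Below, $C$ denotes constants that depend only on the scalar parameters and the chosen multipliers. In particular, they do not depend on $g$, $h$, the chosen solution or the starting point. Since proximal maps are nonexpansive, every vector above has norm at most $C\|z^k\|$.

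**Lemma 3.2 (Fundamental equality).** *Let $\Psi(y,s)=\|y\|^2+\|s\|^2+2\langle Ay,s\rangle$ and*
$$T^k=\langle\gamma_h^k,\hat s^k\rangle+\langle\gamma_g^k,\hat y^k\rangle+\langle c^k,x^k\rangle\ge0.$$
*Then*
$$T^k+a\Psi(w^k)+\langle c^k,u^k-d^k\rangle=\frac{\Psi(z^k)-\Psi(z^{k+1})}{2\rho}.\tag{8}$$
*Moreover, with $\Sigma=\sum_{k\ge0}(\|v^k\|^2+\|c^k\|^2)$,*
$$\sup_k\|z^k\|^2+\sum_{k\ge0}\big(\|w^k\|^2+T^k\big)\le C\big(\|z^0\|^2+\Sigma\big).\tag{9}$$

*Proof.* Each term of $T^k$ is nonnegative by monotonicity. Let $M$ be the symmetric matrix of $\Psi$. Substituting $\gamma_h^k$ and $\gamma_g^k$ gives
$$T^k=-\langle Mw^k,z^k+w^k\rangle-\langle c^k,u^k-d^k\rangle.$$
Expanding $\Psi(z^k+\rho w^k)$ now proves (8).

The form $\Psi$ may be indefinite. However, $\langle\gamma_h^k,\hat s^k\rangle\ge0$ implies $\langle Ay^k,s^k\rangle\ge-(1+\sigma)\|v^k\|\|z^k\|$. Young's inequality therefore gives
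$$\Psi(z^k)\ge\tfrac12\|z^k\|^2-C\|v^k\|^2.$$
It also gives
$$a\Psi(w^k)+\langle c^k,u^k-d^k\rangle\ge\tfrac a2\|u^k\|^2-C(\|v^k\|^2+\|c^k\|^2).$$
Summing (8) and using these two bounds proves (9). ∎

It remains to bound $\Sigma$. For $\omega\in(0,2\pi)$, set
$$t=-b\cot(\omega/2),\qquad\tau=it,\qquad p=\tau-b=\frac\rho{e^{i\omega}-1},\qquad q=p+1=\tau+a.$$
We identify $t^2$ with $-\tau^2$ when evaluating rational functions at real $\tau$. A *multiplier* is a function
$$m(\omega)=m_0+\sum_{j\ne0}m_j(1-e^{ij\omega}),\qquad m_j\ge0\ \ (j\in\mathbb Z),\qquad\sum_jm_j<\infty.$$
Multipliers form a convex cone that is closed under conjugation. The first part of the next lemma is the classical inequality of [14,15].

**Lemma 3.3 (Multipliers).**

1. *Let $\varphi\ge0$ be convex with $\varphi(0)=0$. Let $(x^k)_{k\in\mathbb Z}$ and $(\gamma^k)_{k\in\mathbb Z}$ be square summable, with $\gamma^k\in\partial\varphi(x^k)$. Write $\tilde x=\sum_kx^ke^{-ik\omega}$, and define $\tilde\gamma$ likewise. Every multiplier satisfies $\int_0^{2\pi}\operatorname{Re}(m\langle\tilde x,\tilde\gamma\rangle)\,d\omega\ge0$.*

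2. *Let $R\ge R'\ge b$, $K\ge0$ and $K/(R+b)^2+K'/(R'+b)^2\ge0$. Then $K/(R\mp\tau)+K'/(R'\mp\tau)$ is a multiplier for either choice of sign.*

*Proof.* Since $0\le\varphi(x^k)\le\langle x^k,\gamma^k\rangle$, the values $\varphi(x^k)$ are summable. Hence
$$\sum_k\langle x^k-x^{k+j},\gamma^k\rangle\ge\sum_k\big(\varphi(x^k)-\varphi(x^{k+j})\big)=0,$$
and Parseval's identity proves part 1. Part 2 follows by comparing coefficients in
$$\frac1{R\mp\tau}=\frac{2b}{(R+b)^2}\sum_{j\ge1}\Big(\frac{R-b}{R+b}\Big)^{j-1}(1-e^{\pm ij\omega}).\qquad∎$$

Let $P(\tau)$ be a real quadratic with leading coefficient $-m_0<0$. By partial fractions, $P/(b^2-\tau^2)$ is a multiplier if $P(\pm b)\ge0$. For $S>R>b$, we will also use the factor $\Phi=(S^2-\tau^2)/(R^2-\tau^2)$, which is real and at least $1$ on the imaginary axis. It satisfies
$$\frac{\Phi P}{b^2-\tau^2}=m_0+\frac1{R^2-b^2}\sum_\pm\left[\frac{(S^2-b^2)P(\pm b)}{2b\,(b\mp\tau)}-\frac{(S^2-R^2)P(\pm R)}{2R\,(R\mp\tau)}\right].\tag{10}$$

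Given $\Gamma,\theta>0$ and functions $F,G,H$ of $\tau$, define the Hermitian form
$$Q=\operatorname{Re}(qG)|u|^2+\theta\operatorname{Re}(\bar qH)|d|^2+\frac{\operatorname{Re}F}\Gamma|c|^2+\operatorname{Re}\big(Xu\bar d+Eu\bar c-Fd\bar c\big)\tag{11}$$
in $(u,d,c)\in\mathbb C^3$, where
$$X=\bar qpH-q(\bar q+1)G=(t^2+\tau-ab)(H-G)-2aG,\qquad E=qG-pF.$$
We call $(F,G,H)$ a *certificate for $(\Gamma,\theta)$* if:

- **(C1)** $F/|p|^2$, $G/|p|^2$ and $H/|p|^2$ are multipliers, where $|p|^2=b^2-\tau^2$;
- **(C2)** $\operatorname{Re}F$ and $\operatorname{Re}(\bar qH)$ are bounded below by a positive multiple of $1+t^2$;
- **(C3)** $Q\ge0$ for every real $t$.

Multiplying all three functions by $\Phi$ preserves (C2) and (C3).

**Lemma 3.4 (Criterion).** *Suppose that $(\Gamma,\theta)$ has a certificate, $rL<\Gamma$ and $\theta\lambda\sigma^2<1$. Then, for every solution $z^*$,*
$$\sup_k\|z^k-z^*\|^2+\sum_{k\ge0}\|z^{k+1}-z^k\|^2\le C\|z^0-z^*\|^2.\tag{12}$$
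*Both $z^k$ and $(x^k,s^k)$ converge to the same solution of (2).*

*Proof.* We normalize at $z^*$. Increasing $L$ slightly if needed, we assume $L>0$.

*Square-summable trajectories.* Suppose first that $\sum_k\|z^k\|^2<\infty$. Set $z^{-1}=0$, $w^{-1}=z^0/\rho$ and $c^{-1}=0$. Define the other variables at index $-1$ by their linear relations to $z,w,c$, and set everything to zero for $k<-1$.

Now $z^{k+1}=z^k+\rho w^k$ for all $k\in\mathbb Z$. Hence the transforms of $\hat y,\hat s,x,\gamma_h,\gamma_g$ are, respectively,
$$q\tilde u,\qquad q\tilde v,\qquad p\tilde u+\tilde d,\qquad pA\tilde u-\tilde v,\qquad-\tilde u+(q+1)\tilde d-\tilde c.$$
Consider
$$J=-\operatorname{Re}\Big(H\langle\tilde\gamma_h,q\tilde v\rangle+G\langle q\tilde u,\tilde\gamma_g\rangle+F\langle\tilde x-\tilde c/L,\tilde c\rangle\Big).$$
Using $\langle A\tilde u,\tilde v\rangle=-\langle\tilde u,\tilde d\rangle$, we obtain
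$$J=\sum_{j=1}^nQ(\tilde u_j,\tilde d_j,\tilde c_j)+\operatorname{Re}(\bar qH)\big(\|\tilde v\|^2-\theta\|\tilde d\|^2\big)+\Big(\frac1L-\frac1\Gamma\Big)\operatorname{Re}F\,\|\tilde c\|^2.$$
Since $\|\tilde d\|\le\sigma\|\tilde v\|$, conditions (C2) and (C3) give $\Sigma\le C\int J|p|^{-2}d\omega$.

The function $\varphi=f^*-\|\cdot\|^2/(2L)$ is convex because $\nabla f$ is $L$-Lipschitz [19, Theorem 18.15]. It attains its minimum $0$ at $0$, and $x^k-c^k/L\in\partial\varphi(c^k)$ for $k\ne-1$. Thus Lemma 3.3(1) applies to the three pairs in $J$, with the functions $h^*$, $g$ and $\varphi$, once their entries at index $-1$ are replaced by zero.

This replacement affects at most three products in each shifted sum. Each product is at most $C\|z^0\|\sup_k\|z^k\|$ in absolute value, and the multiplier coefficients are summable. Together with (9), this gives
$$\Sigma\le C\|z^0\|\sup_k\|z^k\|\le C\|z^0\|\big(\|z^0\|^2+\Sigma\big)^{1/2}.$$
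As $\Sigma$ is finite, $\Sigma\le C\|z^0\|^2$. Therefore
$$\sup_k\|z^k\|^2+\sum_{k\ge0}\big(\|w^k\|^2+T^k\big)\le C\|z^0\|^2.\tag{13}$$

*Continuation.* For $\eta\ge0$, add $\frac\eta2\|\cdot\|^2$ to both $g$ and $h^*$, and let $\mathcal T_\eta$ be the resulting iteration map. Call $\eta>0$ *good* if every trajectory of $\mathcal T_\eta$ is square summable. For good $\eta$, estimate (13) holds with the same constant, and $T^k\ge\eta\|z^k+w^k\|^2$. Hence
$$\sum_{k\ge0}\|\mathcal T_\eta^kz\|^2\le C(1+1/\eta)\|z\|^2.\tag{14}$$

Let $\mathcal P_\eta$ be either of the two perturbed proximal maps. It is nonexpansive and satisfies
$$\|\mathcal P_\eta x\|\le\frac{\|x\|}{1+\eta},\qquad\mathcal P_{\eta'}x=\mathcal P_\eta\big(x+(\eta-\eta')\mathcal P_{\eta'}x\big).$$
It follows, by induction on $k$ for the second bound, that
$$\|\mathcal T_\eta z\|\le\Big(|1-\rho|+\frac C{1+\eta}\Big)\|z\|,\qquad\|\mathcal T_\eta^kz-\mathcal T_{\eta'}^kz\|\le C_k|\eta-\eta'|\,\|z\|.\tag{15}$$
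In particular, all large $\eta$ are good.

Fix $\eta_0>0$. By (14), there is an integer $N$ such that, for each good $\eta\ge\eta_0$ and each $z$, some $k\in\{1,\dots,N\}$ satisfies $\|\mathcal T_\eta^kz\|\le\frac12\|z\|$. If $\eta'>0$ and $|\eta-\eta'|\le1/(4\max_{k\le N}C_k)$, then $\|\mathcal T_{\eta'}^kz\|\le\frac34\|z\|$ for the same $k$.

Repeating this step, and bounding the intermediate iterates by (15), shows that all trajectories of $\mathcal T_{\eta'}$ decay geometrically. So $\eta'$ is good. The permitted change in $\eta$ depends only on $\eta_0$, so finitely many steps lead from a large $\eta$ to $\eta_0$. Hence every $\eta>0$ is good.

Letting $\eta\to0$ on each finite time interval, by (15), we obtain (12) from (13).

*Convergence.* By (12), $z^k$ is bounded and $z^{k+1}-z^k\to0$. The iteration map is continuous, so a subsequence $z^{k_j}$ tends to a fixed point $z^\star$, which is a solution by Lemma 3.1. Applying (12) with this solution and the starting point $z^{k_j}$ gives $\sup_{k\ge k_j}\|z^k-z^\star\|\to0$. Finally, $x^k-y^k=d^k\to0$. ∎

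### 3.2 Convergence under joint conditions

The next two lemmas construct the certificates.

**Lemma 3.5.** *Let $\rho\ge4/5$ and $a^2\le\phi<\min\{a,b\}$. Put $\psi=1-\phi$ and $W=1+a^2-2\phi$. There is a certificate for*
$$\Gamma=\frac{4\phi\psi}b,\qquad\theta=\frac{\psi^2}W.$$

*Proof.* Introduce the positive numbers
$$\varepsilon=a-\phi,\quad\xi=b-\phi,\quad\mu=\frac{\phi\varepsilon}{ab},\quad\nu=\frac{\varepsilon^2\xi}{ab^2},\quad\delta=\frac{\varepsilon^2}{b\psi}.$$
We have $\varepsilon\le ab$, $\psi=b+\varepsilon>1/2$, and
$$ab-\phi\psi=\varepsilon\xi,\qquad\psi(a-\mu)=b(\phi+\nu),$$
$$W=b^2+2\varepsilon=2\psi-\theta_0=\psi^2+\varepsilon(a+\phi).$$
Also, $\varepsilon^2+\phi\varepsilon/b\le a\varepsilon+a\phi=a^2$, so $a-\mu\ge\varepsilon^2/a$.

*The quadratic form.* Start with
$$G=t^2+b^2+\mu\tau,\qquad H=G+2\varepsilon,\qquad F=t^2+\frac{ab\psi-a\nu\tau}\phi.$$
With $U=(a-\mu)t^2+ab^2$ and $V=\nu t^2+(\varepsilon\xi/b)\tau$, the coefficients in (11) are
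$$\operatorname{Re}(qG)=U,\quad\operatorname{Re}(\bar qH)=(a+\mu)t^2+aW,\quad X=2V-\frac{2\psi}bU,\quad E=\frac{U-V}\phi.$$

Substitute $c=2\phi e$ and $u=u'+u''$, where $u''=\psi d/b-e$. The terms of $Q$ containing $u'$ are $U|u'|^2+2\operatorname{Re}\big(Vu'\overline{(d-e)}\big)$. The remaining terms are
$$-U|u''|^2+2\operatorname{Re}\big(Vu''\overline{(d-e)}\big)+\theta\operatorname{Re}(\bar qH)|d|^2+\frac{b\phi}\psi\operatorname{Re}F\,|e|^2-2\phi\operatorname{Re}(Fd\bar e).$$
In this expression, the coefficients of $t^0$ and $t^1$ vanish. In the coefficient of $t^2$, the factors of $|d|^2$, $2\operatorname{Re}(d\bar e)$ and $|e|^2$ are
$$\frac{\nu\psi}b+\theta(a+\mu)-\frac{\phi\psi}b,\qquad-\frac{\nu\psi}b,\qquad\nu\Big(2-\frac b\psi\Big)=\nu\Big(\frac\psi b-\delta\Big).$$

Moreover, $\theta(a+\mu)-\phi\psi/b=\nu(1-\theta)/\delta$. Indeed, after multiplication by $abW/\psi$ this reads
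$$\psi(a^2b+\phi\varepsilon)-a\phi W=(ab-\phi\psi)(a+\phi),$$
which follows from $W=2\psi-b(1+a)$.

Next,
$$|V|^2=\nu t^2\frac\xi{b^2}\Big(\frac{\varepsilon^2}at^2+ab^2\Big)\le\nu t^2\frac\xi{b^2}U.$$
Minimizing over $u'$ and using $b\psi-\xi=a\phi$, we get
$$Q\ge\nu t^2\left[\frac{a\phi}{b^2}|d-e|^2-\delta|e|^2+\frac{1-\theta}\delta|d|^2\right].\tag{16}$$

We now add $\alpha t^2$ to each of $F,G,H$, with $\alpha\ge0$ chosen as follows.

*Case $1/2<a\le3/5$.* Take $\alpha=0$. From $\varepsilon\le ab$ and $\psi=b+\varepsilon$, we get $\delta\le a^2/(1+a)<1/4$. Thus $2\delta\le1/2\le a\phi/b^2$. Since $W\le1$, we also have
$$2\delta^2\le\frac\delta2\le\frac{a\varepsilon}{2\psi}\le a\varepsilon\le1-\theta.$$
The inequality $|e|^2\le2|d-e|^2+2|d|^2$ now shows that the right side of (16) is nonnegative.

*Case $a\le1/2$.* Take $\alpha=\varepsilon^3/(\phi b^3)$. The addition changes $Q$ by $\alpha t^2$ times the form for $F=G=H=1$, which is
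$$a\Big|u-d+\frac c{2a}\Big|^2+\frac{\phi\varepsilon\xi}{a\psi}|e|^2-a(1-\theta)|d|^2.$$
Since $\alpha\phi\varepsilon\xi/(a\psi)=\nu\delta$, the negative term in (16) is cancelled. The coefficient of $|d|^2$ stays nonnegative if $\alpha a\le\nu/\delta$, that is, if $a^2\varepsilon^3\le\phi\xi b^2\psi$. This holds because $a^2\le\phi$, $\varepsilon\le\xi$ and $\varepsilon^2\le b^2\psi$.

Thus (C3) holds in both cases, and (C2) is immediate.

*The multipliers.* Each of the three polynomials now has the form
$$P(b\chi)=b^2\big[1+P_0+P_1\chi-(1+\alpha)\chi^2\big].$$
For $G$, $H$ and $F$, respectively, the pair $(P_0,P_1)$ is
$$\Big(0,\frac\mu b\Big),\qquad\Big(\frac{2\varepsilon}{b^2},\frac\mu b\Big),\qquad\frac\varepsilon{\phi b}\Big(1,-\frac{\varepsilon\xi}{b^2}\Big).$$
We multiply all three by $\Phi$, with $R=b\chi$. By (10) and Lemma 3.3(2), condition (C1) holds for large $S$ provided that
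$$P(\pm b\chi)<0,\qquad\chi(\chi+1)^2P(\pm b)>4P(\pm b\chi).\tag{17}$$

Choose $\chi=3/(2a)$ if $a\le1/2$, and $\chi=8/3$ otherwise. Note that $\varepsilon/(\phi b)\le1/a$ and $\mu/b\le a/(4b^2)\le15/16$. Hence $|P_1|\le1$ for all three polynomials. Also, $P_0\le1/a$ if $a\le1/2$, and $P_0\le3$ otherwise. In either case $\chi^2>1+P_0+\chi$, which gives the first inequality in (17).

For $H$ and $F$, the second inequality follows from $P(\pm b)\ge0$. Indeed, for $H$,
$$\alpha+|P_1|\le\frac\varepsilon{b^2}\Big(\frac\varepsilon a+\frac\phi a\Big)\le P_0,$$
and for $F$,
$$\alpha+|P_1|\le P_0\frac{\varepsilon(1-2\phi)}{b^2}\le P_0\frac{a(1-2a^2)}b\le P_0.$$

For $G$, the lower sign is the more restrictive one. After division by $\chi-1$, the required inequality is
$$\alpha\chi(\chi-1)+\frac\mu b\chi(\chi+3)<4(\chi+1).$$
If $a\le1/2$, then $\alpha\le a$ and $\mu/b\le a$, so the left side is at most $3(\chi+1)$. Otherwise the left side is at most $85/6$, while the right side is $88/6$. ∎

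**Lemma 3.6.** *Let $\rho\le1$. There is a certificate for $(\Gamma,\theta)$ in each of the following cases.*

1. *$\theta\ge\theta_0$ and $\Gamma=4ab$.*
2. *$\theta>\theta_0$ and $1/\Gamma=b+1/(8a(\theta-\theta_0))$.*
3. *$\Gamma=8a\theta$, where $\theta$ lies in a compact set $\Theta\subset(0,\infty)\setminus\{1/2\}$ and $\rho$ is small enough, depending only on $\Theta$.*

*Proof.* Here $a\ge b$. Take
$$G=(b+\tau)(1-\tau)=t^2+a\tau+b,\qquad H=G+2a.$$
Both are nonnegative at $\tau=\pm b$, so they satisfy (C1). We compute
$$\operatorname{Re}(qG)=ab,\qquad\operatorname{Re}(\bar qH)=a(2t^2+1+a),\qquad X=-2ab(\bar q+1).$$
Therefore
$$Q=ab|u-(q+1)d|^2+D|d|^2+\frac{\operatorname{Re}F}\Gamma|c|^2+\operatorname{Re}\big((Eu-Fd)\bar c\big),\tag{18}$$
where, for $\theta\ge\theta_0$,
$$D=a(2\theta-b)t^2+a(1+a)(\theta-\theta_0)\ge2a(\theta-\theta_0)(t^2+a).$$

*Part 1.* Let $F=(q+1)G/q$. Then
$$\frac F{b^2-\tau^2}=1+\frac{2a}{b-\tau}+\frac{1+a}{a+\tau}$$
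is a multiplier, and $Eu-Fd=(G/q)(u-(q+1)d)$. Moreover,
$$|q|^2\operatorname{Re}F=(t^2+a+a^2)(t^2+b)+at^2\ge(t^2+b)^2+a^2t^2=|G|^2.$$
This gives (C2). Completing the square in (18) gives (C3).

*Part 2.* Let $F=(a-\tau)(1+\tau)=t^2-b\tau+a$. Conditions (C1) and (C2) hold, and $E=2ab$. Minimizing (18) over $u$ gives
$$Q\ge D|d|^2+(t^2+a)\Big(\frac1\Gamma-b\Big)|c|^2-\operatorname{Re}(Zd\bar c),$$
where $Z=t^2+a-2a\theta_0-b(1+2a)\tau$.

For $a\ge1/2$, we have $b^2(1+2a)^2\le4a\theta_0$. Together with $\theta_0\le1$, this yields $|Z|\le t^2+a$. Since $8a(\theta-\theta_0)(1/\Gamma-b)=1$, condition (C3) follows.

*Part 3.* Put $\xi=1-2\theta\ne0$ and $Y=b(1+5\xi^2/\theta)/(2\xi)$. Then $Y=O(b)$; this and all the following estimates are uniform on $\Theta$. Keep $G$, and take
$$H=G+2a-\frac{2ab+4a\theta Y}{a-\tau},\qquad F=t^2-b\tau+a-Y.$$
Then $X=-4a^2b-4a\theta Yp$, $E=2ab+Yp$ and
$$\operatorname{Re}(\bar qH)=a(2t^2+1+a-2b-4\theta Y).$$
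So (C2) holds for small $b$. The substitution $c=4a\theta(d+e)$ gives
$$\begin{aligned}
\frac Qa={}&b\big(|u|^2-4a\xi\operatorname{Re}(u\bar d)+5\xi^2|d|^2\big)\\
&+2\theta(t^2+a-Y)|e|^2+4\theta\operatorname{Re}\Big(\big((2ab+Yp)u+b\tau d\big)\bar e\Big).
\end{aligned}$$
The first line is at least a fixed positive multiple of $b(|u|^2+|d|^2)$. The minimum of the second line over $e$ is at least $-O(b^2)(|u|^2+|d|^2)$, uniformly in $t$. This proves (C3) for small $b$.

Finally, multiply all three functions by $\Phi$, with $R=3$ and $S=4$. As $b\to0$, the functions $F,G,H$ tend to $1-\tau^2$, $\tau(1-\tau)$ and $(1+\tau)(2-\tau)$ away from $\tau=1$. Their values at $\pm3$ therefore have negative limits, and their values at $\pm b$ are nonnegative for small $b$. So all the partial fractions in (10) have nonnegative coefficients.

For $H$, the expansion has one further term, $K'/(a-\tau)$, with $K'=O(b)$. The coefficient of $1/(3-\tau)$ has a positive limit, so Lemma 3.3(2) absorbs this term. This proves (C1). ∎

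**Theorem 3.1.** *Let $\rho\in(0,2)$, $\ell\ge0$ and $\kappa>0$. Suppose that one of the following holds:*

- *(i) $\rho\ge4/5$, $\ell<4-2\rho$ and $\kappa<\Lambda(\rho,\ell)$;*
- *(ii) $\rho\le1$, $\ell<\rho(2-\rho)$ and $\theta_0\kappa<1$;*
- *(iii) $\rho\le1$, $\theta_0\kappa<1$ and $\displaystyle\ell\Big(b+\frac\kappa{8a(1-\theta_0\kappa)}\Big)<1$;*
- *(iv) $\kappa\ne2$, $\rho\le\rho_0(\kappa)$ and $\ell\kappa<8-4\rho$, where $\rho_0(\kappa)>0$ depends only on $\kappa$.*

*If $rL\le\ell$ and $\lambda\sigma^2\le\kappa$, then the sequence $(x^k,s^k)$ generated by (6) converges to a solution of (2), and (12) holds.*

*Proof.* By Lemma 3.4, it suffices to find a certificate with $\Gamma>\ell$ and $\theta\kappa<1$.

In case (i), let $\phi=(1-\beta)/2$, with $\beta$ from (5). Since $\ell<4a$ and $a\le3/5$, we have $|a-b|<\beta\le1-2a^2$. Thus $a^2\le\phi<\min\{a,b\}$. Lemma 3.5 gives $\Gamma=(1-\beta^2)/b\ge\ell$ and $1/\theta=\Lambda(\rho,\ell)>\kappa$. A small increase of $\phi$ makes both inequalities strict.

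In case (ii), use Lemma 3.6(1) with $\theta=\theta_0$. In cases (iii) and (iv), use parts 2 and 3 of that lemma, with $\theta$ slightly below $1/\kappa$. For (iv), the set $\Theta$ is a fixed compact neighborhood of $1/\kappa$ that avoids $0$ and $1/2$. ∎

Theorem 3.1 contains the main theorem of [4]. Indeed, $\Lambda(1,\ell)=4/3$ for $\ell\le3/2$, while for $3/2<\ell<2$,
$$\Lambda(1,\ell)-1=\frac{\beta(2-\beta)}{(1+\beta)^2}>\frac{\beta^2}{2+\beta^2}=\frac{8-2\ell}{6-\ell}-1.$$

### 3.3 Tightness of the conditions

Call $(\rho,\ell,\kappa)$ *admissible* if (7) converges from every starting point, on every problem (2) with a solution, whenever $rL\le\ell$ and $\lambda\sigma^2\le\kappa$. A triple that is not admissible remains so when $\ell$ or $\kappa$ increases.

All our counterexamples come from one family. Take $r=\lambda=1$, $\eta\in[0,\kappa]$ and a unit vector $e\in\mathbb R^2$. Let $g$ be the indicator function of $\{x_2=0\}$, and let
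$$h^*=0,\qquad A=\big(\sqrt\eta,\ -\sqrt{\kappa-\eta}\big),\qquad f(x)=\frac\ell2|\langle x,e\rangle|^2.$$
The origin is a solution, $L=\ell$ and $\sigma^2=\kappa$. If $y^k=(y,0)$, then $x^k=y\,(1-\eta,\sqrt{\eta(\kappa-\eta)})$. One iteration multiplies $(y,s)$ by
$$B=I-\rho\begin{bmatrix}2\eta+\gamma&\sqrt\eta\\-\sqrt\eta&0\end{bmatrix},\qquad\gamma=\ell\Big((1-\eta)|e_1|^2+\sqrt{\eta(\kappa-\eta)}\,e_1\bar e_2\Big).$$
The conjugation is included for a complex version used below. As $e$ runs over the unit circle, $\gamma$ attains the two values
$$\gamma_\pm=\frac\ell2(1-\eta\pm\Delta),\qquad\Delta=\sqrt{1+(\kappa-2)\eta}.$$
Also,
$$\det(I+B)=4(1-\theta_0\eta-b\gamma),\qquad\det B=1-\rho(2a\eta+\gamma).\tag{19}$$

**Lemma 3.7.** *The triple $(\rho,\ell,\kappa)$ is not admissible in any of the following cases.*

1. *$\theta_0\kappa\ge1$ or $b\ell\ge1$.*
2. *$\rho\ge4/5$, $\ell=4\phi\psi/b$ and $\kappa=W/\psi^2$, where $a^2\le\phi\le\min\{a,b\}$ and $\psi,W$ are defined as in Lemma 3.5.*
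3. *$\ell\kappa>8a$.*
4. *$\rho\le4/5$, $\kappa>1$ and $\ell\sqrt{\kappa-1}\ge4\sqrt{1-\rho}$.*

*Proof.* *Part 1.* If $\theta_0\kappa\ge1$, take $\eta=1/\theta_0$ and $e_1=0$. By (19), $B$ has the eigenvalue $-1$. If $b\ell\ge1$, take $\eta=0$ and $e_1=1$. Then $B$ has the eigenvalue $1-\rho\ell\le-1$.

*Part 2.* Take $\gamma=\gamma_+$ and
$$\eta=\frac{1-2\phi}{\theta_0-2\phi\psi}=\frac{\psi^2-\phi^2}{2\psi^2-W}.$$
The denominator is positive because $\theta_0\ge16/25$. The inequality $\eta\le\kappa$ is equivalent to $|W-\psi^2|\le\phi\psi$. This holds because $0\le W-\psi^2=a^2-\phi^2\le\phi-\phi^2$.

With this choice, $\Delta=\phi/\psi$ and
$$\theta_0\eta+b\gamma_+=(\theta_0-2\phi\psi)\eta+2\phi\psi+2\phi^2=1.$$
So $B$ has the eigenvalue $-1$.

*Part 3.* As $\eta\to0$, we have $\gamma_-=-\ell\kappa\eta/4+O(\eta^2)$. Hence $\det B>1$ for $\gamma=\gamma_-$ and small $\eta>0$, and some trajectory is unbounded.

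*Part 4.* Use the same formulas with $x,e\in\mathbb C^2\cong\mathbb R^4$ and $s\in\mathbb C\cong\mathbb R^2$. This is again a real convex problem. For $\eta=1$, the number $\gamma$ can be any point of the closed disc of radius $\ell\sqrt{\kappa-1}/2$ centered at $0$.

Since $b^2\le1-\rho$, there is a real $t$ with $|p|^2=1-\rho$. Then $|q|^2=2(1-\rho)$, so $\gamma=-q^2/p$ has modulus $2\sqrt{1-\rho}$ and lies in the disc. For this $\gamma$, the matrix $B$ has the eigenvalue $1+\rho/p$, which has modulus one and differs from $1$. ∎

**Theorem 3.2.**

1. *Suppose that $\rho\ge4/5$ and $\ell<4-2\rho$, or that $\rho\le1$ and $\ell<\rho(2-\rho)$. Then $(\rho,\ell,\kappa)$ is admissible if and only if $\kappa<\Lambda(\rho,\ell)$.*
2. *If $\rho\ge1$ and $\kappa\ge1$, then $(\rho,\ell,\kappa)$ is admissible if and only if $\ell<4-2\rho$ and $\kappa<\Lambda(\rho,\ell)$.*
3. *If $\kappa\ne2$ and $\rho\le\rho_0(\kappa)$, the supremum of the admissible $\ell$ is $(8-4\rho)/\kappa$. If $\kappa=2$, the supremum is strictly smaller than this value for every $\rho\le4/5$.*
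4. *There is a $\rho\in(0,2)$ that makes $(\rho,\ell,\kappa)$ admissible if and only if $\ell\kappa<8$.*

*Proof.* *Part 1.* In the second range, $\sqrt{1-b\ell}\ge1/2\ge1-2a^2$, so $\Lambda=1/\theta_0$. Sufficiency therefore follows from Theorem 3.1(i) and (ii). For necessity, use Lemma 3.7(1) if $\beta=1-2a^2$. Otherwise use Lemma 3.7(2) with $\phi=(1-\beta)/2$.

*Part 2.* Lemma 3.7(2) with $\phi=a$ shows that $(\rho,4-2\rho,1)$ is not admissible. Now apply part 1.

*Part 3.* For $\kappa\ne2$, combine Theorem 3.1(iv) with Lemma 3.7(3). For $\kappa=2$, Lemma 3.7(4) bounds the supremum by $4\sqrt{1-\rho}<4-2\rho$.

*Part 4.* Admissibility requires $\ell\kappa\le8a<8$. Conversely, as $\rho\to0$, we have $\theta_0\to0$, and the left side of the last inequality in Theorem 3.1(iii) tends to $\ell\kappa/8$. ∎

We can now say exactly how much relaxation restores the rectangle tested in [4] and ruled out for $\rho=1$ in [7].

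**Corollary 3.1 (Decoupled stepsizes).** *Let $\beta_*$ be the positive root of $3\beta^4+2\beta^2+4\beta=1$, and let $\rho_*=1-\beta_*^2=0.9501\ldots$. For $\rho\in[4/5,2)$, the conditions $rL<2$ and $\lambda\sigma^2<4/3$ guarantee convergence if and only if $\rho\le\rho_*$.*

*Proof.* If $\rho>1$, then $1/\theta_0<4/3$ and Lemma 3.7(1) applies. So let $\rho\le1$.

The function $\beta\mapsto4(a^2+\beta)/(1+\beta)^2$ increases up to its maximum at $1-2a^2$. Hence $\Lambda$ is continuous and nonincreasing in $\ell$. By Theorem 3.2(1), the rectangle is admissible if and only if $\Lambda(\rho,2)\ge4/3$.

For $\beta=\sqrt{1-\rho}$, we have
$$\Lambda(\rho,2)\ge\frac{(1+\beta^2)^2+4\beta}{(1+\beta)^2}.$$
Equality holds for $\rho\ge9/10$, since then $\beta\le1-2a^2$. The right side is at least $4/3$ exactly when $\beta\ge\beta_*$. ∎

Finally, let $\rho\le1$ and $\theta_0\kappa<1$ be arbitrary. By Lemma 3.7, every admissible $\ell$ is at most $\bar\ell=\min\{1/b,\,8a/\kappa\}$. If $\theta_0\kappa\ge2/3$, then $\bar\ell\le24ab$, and Theorem 3.1(ii) covers all $\ell<\bar\ell/6$. Otherwise Theorem 3.1(iii) covers all $\ell<\bar\ell/4$. This proves the factor of six stated in the introduction.

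## 4 Conclusions

We extended the convergence theorem for the base algorithm to joint conditions on the primal stepsize, the dual stepsize and the relaxation parameter. For $\rho\ge4/5$ and $rL<4-2\rho$, the exact bound on $\lambda\sigma^2$ is set by an orbit of period two. For small $\rho$, the obstruction is instead the product $rL\cdot\lambda\sigma^2$, and relaxation can guarantee convergence exactly when this product is below $8$.

The exact boundary outside the ranges of Theorem 3.2 remains open. The exception at $\lambda\sigma^2=2$ shows that a third kind of obstruction enters there. We have also not studied which admissible parameters give the fastest convergence.
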